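# Minimax Optimal Data Collection and Estimation for Policy Evaluation in Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a policy, one must choose how to collect episodes and how to turn them into an estimate. We find the best joint choice among all adaptive collection rules and all estimators. We work in the regime where the number of episodes is proportional to the number of states, transitions are diffuse, and an approximately correct offline model is available. We prove that the local minimax mean squared error has an exact asymptotic constant, equal to the value of a deterministic control problem. Exactly unbiased procedures attain it. They run episodes in parallel, average the importance weights of episodes that meet, and let the behavior policy depend on the averaged weight. The doubly optimal variance and the optimized tabular efficiency bound are the two limits of this constant. Between these limits, interacting episodes can beat every design with independent episodes by a factor exponential in the horizon.

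## 1 Introduction

Online episodes are often the main cost of evaluating a policy in reinforcement learning. Offline knowledge can lower this cost in two ways: it can guide data collection, and it can improve the estimator. Liu, Chen and Zhang (2025) optimize both. Their doubly optimal (DOpt) method is the best pair of a Markov behavior policy and a baseline for per-decision importance sampling.

That optimum is taken within one family of methods, in which every episode is collected and processed separately. It leaves open how accurate *any* method can be. Classical efficiency theory addresses this question when every state is visited many times. In a large environment, however, a typical state is visited a few times or never.

We answer the question in this regime. Our contributions are the following.

1. We determine the **exact minimax constant** for every positive ratio $\lambda$ of episodes to states. The lower bound covers biased estimators and fully adaptive collection, including rules that pause and resume episodes.
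2. We attain the constant with **exactly unbiased** procedures. Beyond its current state, each episode needs one number, a pooled importance weight.
3. We show that DOpt is optimal among all procedures as $\lambda\to0$, and we determine its worst-case loss up to a factor linear in the horizon. We also prove an **exponential separation** between interacting and independent episodes at every fixed $\lambda>0$.

## 2 Related Work

One line of work designs the data collection. Hanna et al. (2017), Liu and Zhang (2024), Liu, Chen and Zhang (2025), and Chen et al. (2026) optimize behavior policies for importance sampling estimators. Mukherjee et al. (2022) and Zhong et al. (2022) adapt the sampling to earlier observations. For a fixed state space, Glynn et al. (2020) and Mutný et al. (2023) reduce design problems to convex programs over visitation frequencies. *In our regime visitation frequencies no longer determine the risk, because it matters which episodes meet.*

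A second line fixes the data and studies the estimator. Jiang and Li (2016) introduce the sequential doubly robust estimator and give Cramér–Rao bounds for tree and acyclic MDPs. Kallus and Uehara (2020) develop the semiparametric theory, and Yin and Wang (2020) attain the tabular bound. The closest estimator to ours is the marginalized importance sampling of Xie et al. (2019). For a Markov behavior policy, our pooled weights are their estimated density ratios. A related averaging appears in the marginal particle filter (Klaas et al., 2005). The guarantee of Xie et al. requires logarithmically many visits per state. *We treat a bounded number of visits, feed the weights back into data collection, and prove that nothing does better.*

For one-step problems, classical efficiency can be unattainable in large models (Robins and Ritov, 1997). Mou et al. (2022) prove local minimax bounds up to constants, and list sharp constants and dynamic settings as open directions. Zeng et al. (2024) obtain rates for many discrete covariates. Balakrishnan et al. (2023) study rates around a pilot model, as in our formulation. *Our bound has a sharp constant and holds for sequential, adaptively collected data.* Its proof draws on higher-order likelihood derivatives (Bhattacharyya, 1946), the van Trees inequality (Gill and Levit, 1995), and Poisson chaos polynomials (Last and Penrose, 2017).

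## 3 Background

We consider Markov decision processes (MDPs) with a fixed horizon $T\ge2$, a finite action set $\mathcal A$, kernels $P_t$, and rewards $R_{t+1}=r_t(S_t,A_t)$ for $0\le t<T$. The target policy $\pi$ has value functions $v_t,q_t$, with $v_T=0$, and expected return $J$. Define
$$\nu_t(s,a)\doteq\mathbb V\big(v_{t+1}(S_{t+1})\mid S_t=s,A_t=a\big).$$
We regard the start of an episode as a transition at time $-1$ from a dummy state and action. Thus $\nu_{-1}=\mathbb V(v_0(S_0))$.

**Large state spaces.** The offline model is an MDP on a compact metric feature space $\mathcal X$. It has continuous rewards and continuous transition densities $p_t(x'|x,a)\le\bar p$, for $t\ge-1$, with respect to a probability measure $m$. The target policy $\pi_t(a|x)$ is continuous.

For a budget of $n$ episodes, the environment has $K=K_n$ states, and state $s$ has a feature $x_s$. We assume that the empirical distribution of the features converges weakly to $m$ and that
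$$n/K\to\lambda\in(0,\infty).$$
The *nominal MDP* $M_n$ has $P_t(s'|s,a)\propto p_t(x_{s'}|x_s,a)$ and inherits its rewards and target policy through the features. This covers fine discretizations of continuous systems, and finite abstractions with many states per feature.

The true MDP need not respect the features. Let $\mathcal M_n$ contain all MDPs whose initial and transition probabilities are within a factor $1\pm\gamma_n$ of the nominal ones and whose rewards are within $\gamma_n$. We assume $\gamma_n\to0$ and $n^c\gamma_n\to\infty$ for all $c>0$, for example $\gamma_n=1/\log n$. The model is therefore accurate, but its error far exceeds the target accuracy $n^{-1/2}$. Uniformly over $\mathcal M_n$,
$$nP_t(s'|s,a)=\lambda p_t(x_{s'}|x_s,a)+o(1),\tag{1}$$
and $v_t,q_t,\nu_t$ converge uniformly to those of the offline model.

## 4 Risk Minimization over All Procedures

A *procedure* knows $M_n$. It repeatedly either starts an episode or advances any unfinished episode with an action of its choice. Its choices may depend on all earlier observations and on independent randomness. It starts at most $n$ episodes and outputs any estimate $\hat J$. We solve
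$$\mathcal R_n\doteq\inf_{\text{procedures}}\ \sup_{M\in\mathcal M_n} n\,\mathbb E_M\big[(\hat J-J_M)^2\big].$$

Let $\Lambda$ be the set of Borel policies $\mu_t(a|x,w)$ that are bounded below by a positive constant, where $w\ge0$ is a weight. The *pooled procedure* runs $n$ episodes in lockstep, starting from $W_0^i=1$. At time $t$ it draws the actions independently and updates the weights:
$$A_t^i\sim\mu_t(\cdot|x_{S_t^i},W_t^i),\qquad U_t^i\doteq W_t^i\rho_t^i,\qquad W_{t+1}^i\doteq\operatorname{average}\{U_t^k:S_{t+1}^k=S_{t+1}^i\}.$$
Here $\rho_t^i$ is the ratio $\pi_t/\mu_t$ at the chosen action. Given a baseline $b$, let $\bar b_t(s)\doteq\sum_a\pi_t(a|s)b_t(s,a)$ and $\bar b_T\doteq0$. The output is
$$\hat J\doteq\frac1n\sum_{i=1}^n\Big[\bar b_0(S_0^i)+\sum_{t=0}^{T-1}U_t^i\big(R^i_{t+1}+\bar b_{t+1}(S^i_{t+1})-b_t(S_t^i,A_t^i)\big)\Big].$$

**Lemma 1 (Unbiasedness).** *For every finite MDP, every $n$, every $b$, and every $\mu\in\Lambda$, we have $\mathbb E[\hat J]=J$.*

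See Appendix A.1 for the proof. The lemma makes no assumption on the accuracy of the offline model.

For large $n$, a typical episode follows a recursion in the offline model. Start from $X_0\sim p_{-1}$ and $W_0=1$. Draw $A_t\sim\mu_t(\cdot|X_t,W_t)$, set $U_t=W_t\rho_t$, and draw $X_{t+1}\sim p_t(\cdot|X_t,A_t)$. Let $d_{t+1}$ be the density of $X_{t+1}$. Given $X_{t+1}=x$, set
$$W_{t+1}\doteq\frac{U_t+U^{(1)}+\dots+U^{(N)}}{N+1},\qquad N\sim\operatorname{Poisson}(\lambda d_{t+1}(x)),\tag{2}$$
where the *companions* $U^{(k)}$ are independent draws from the law of $U_t$ given $X_{t+1}=x$. Define
$$\mathcal V_\lambda(\mu)\doteq\nu_{-1}+\sum_{t=0}^{T-1}\mathbb E\big[U_t^2\,\nu_t(X_t,A_t)\big],\qquad V_\lambda\doteq\inf_{\mu\in\Lambda}\mathcal V_\lambda(\mu).\tag{3}$$
This is a deterministic control problem whose state is the law of $(X_t,W_t)$.

**Theorem 1 (Attainability).** *Let $\mu\in\Lambda$ be continuous and let $b$ be the nominal action-value function. Then the pooled procedure satisfies $n\mathbb V_M(\hat J)\to\mathcal V_\lambda(\mu)$ uniformly over $M\in\mathcal M_n$. Restricting (3) to continuous policies does not change the infimum.*

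See Appendix A.2 for the proof. The main work is the converse.

**Theorem 2 (Lower bound).** $\liminf_n\mathcal R_n\ge V_\lambda$.

See Appendix A.3 for the proof, which has three parts.

1. A prior built from hidden Gaussian fields makes any chosen polynomial of a state's observed ancestry act as a score direction.
2. Under every adaptive rule, these ancestries converge to Poisson branching trees.
3. On those trees, the pooled weight is the likelihood ratio between an episode that follows $\pi$ and a typical episode. Conditioning on it can only improve a design.

**Theorem 3 (Exact minimax risk).** *We have $\lim_n\mathcal R_n=V_\lambda$. The limit is unchanged if procedures must be exactly unbiased in every MDP.*

*Proof.* Lemma 1 and Theorem 1 give unbiased procedures whose limiting risk is arbitrarily close to $V_\lambda$. Theorem 2 applies to all procedures. ∎

## 5 Variance Comparison

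Let $\phi(u)\doteq(1-e^{-u})/u$, which equals $\mathbb E[1/(N+1)]$ for $N\sim\operatorname{Poisson}(u)$. Let $d_t^\pi$ be the feature density under $\pi$. Induction gives $\mathbb E[U_t|X_{t+1}]=d^\pi_{t+1}/d_{t+1}$. By (2),
$$\mathbb E[W_{t+1}^2|X_{t+1}]=\phi(\lambda d_{t+1})\,\mathbb E[U_t^2|X_{t+1}]+\big(1-\phi(\lambda d_{t+1})\big)\Big(\frac{d^\pi_{t+1}}{d_{t+1}}\Big)^2.\tag{4}$$

First, we compare with DOpt. Set $h_T=0$ and
$$u_t(x,a)\doteq\nu_t(x,a)+\int p_t(x'|x,a)h_{t+1}(x')\,m(dx'),\qquad h_t(x)\doteq\Big(\sum_a\pi_t(a|x)\sqrt{u_t(x,a)}\Big)^2.$$
DOpt uses $\mu^*_t\propto\pi_t\sqrt{u_t}$. Its variance per episode in the offline model is $V_0\doteq\nu_{-1}+\mathbb E[h_0(X_0)]$.

**Theorem 4.** $\ \phi(\lambda\bar p)^{T-2}\,V_0\le V_\lambda\le V_0$.

See Appendix A.4 for the proof. Since $\phi(u)\ge e^{-u/2}$, no procedure improves on DOpt by more than a factor $e^{\lambda\bar pT/2}$.

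Next, we compare with the tabular efficiency bound, optimized over the Markov policies in $\Lambda$:
$$V_\infty\doteq\nu_{-1}+\inf_{\mu\text{ Markov}}\sum_{t\ge0}\mathbb E_\mu\big[(d_t^\pi/d_t)^2\rho_t^2\,\nu_t\big].$$

**Theorem 5.** *We have $V_\lambda\ge V_\infty$ for every $\lambda$, and $V_\lambda\to V_\infty$ as $\lambda\to\infty$.*

See Appendix A.5 for the proof.

Finally, say that a procedure has *independent episodes* if each episode follows its own policy, fixed in advance. That policy may be randomized and may depend on the episode's own history. The estimator remains arbitrary and sees all the data. Let $\mathcal R_n^{\rm ind}$ be the minimax risk over these procedures.

**Theorem 6 (Exponential value of interaction).** *For every $\lambda>0$ and $T\ge3$, there is a model with two features, two actions, $\bar p=2$, and $V_0>0$ such that*
$$\lim_n\mathcal R_n\le3T\,\phi(2\lambda)^{T-2}\,V_0,\qquad\liminf_n\mathcal R_n^{\rm ind}\ge\tfrac14e^{-6\lambda}\,V_0.$$

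See Appendix A.6 for the proof. The first inequality shows that the lower bound of Theorem 4 is tight up to the factor $3T$. The gain does not come from learning the model. Episodes of weight zero wait in a region that $\pi$ rarely reaches, and they switch to $\pi$ when they meet an episode of positive weight.

## 6 Conclusion

We determined the exact limit of joint data collection and estimation when episodes and states are comparable in number (Theorem 3). Unbiasedness costs nothing in this limit, while independence between episodes can cost a factor exponential in the horizon (Theorem 6).

The result is asymptotic at a fixed horizon, and it assumes an offline model with continuous bounded densities. We do not give an efficient algorithm for the global minimum in (3). Finding one, and treating sparse transition kernels, remain open.

## A Proofs

### A.1 Proof of Lemma 1

Pooling preserves the total weight at each state. Hence $\sum_iU_t^if(S^i_{t+1})=\sum_iW^i_{t+1}f(S^i_{t+1})$ for every $f$. Put $e_t=q_t-b_t$ and $\bar e_t=v_t-\bar b_t$. Substituting into $\hat J$ and suppressing the superscript $i$ gives
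$$\hat J-J=\frac1n\sum_i\Big[v_0(S_0)-J+\sum_tW_t\big(\rho_te_t(S_t,A_t)-\bar e_t(S_t)\big)+\sum_tU_t\big(R_{t+1}+v_{t+1}(S_{t+1})-q_t(S_t,A_t)\big)\Big].$$
Reveal the states and the actions of all episodes alternately. Each term has conditional mean zero when it is revealed, which proves the lemma. Terms revealed together are conditionally independent, so also
$$n\mathbb V(\hat J)=\nu_{-1}+\sum_t\mathbb E\big[(U^1_t)^2\nu_t(S^1_t,A^1_t)\big]+\sum_t\mathbb E\big[(W_t^1)^2\,\mathbb V(\rho^1_te_t\mid S_t^1,W_t^1)\big].\tag{5}$$
∎

### A.2 Proof of Theorem 1

Take any sequence of MDPs from $\mathcal M_n$. The weights are bounded and $e_t\to0$ uniformly, so the last sum in (5) vanishes. It suffices to show that the empirical law of $(x_{S_t^i},W_t^i,A_t^i)$ converges weakly in probability to the law of $(X_t,W_t,A_t)$.

For $t=0$ this is the law of large numbers. Assume it at time $t$, condition on the history, and choose two episodes uniformly. They land at distinct states with probability tending to one. The other episodes move independently with probabilities (1). By the Poisson limit theorem, the weights they bring to these two states converge to independent Poisson processes, distributed as the companions in (2). Since $\mu$ is continuous, the two new triples are asymptotically independent with the required law. A second moment calculation completes the induction.

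Now let $\mu\ge c$ be Borel. By the theorems of Lusin and Tietze, there is a continuous policy $\mu'\ge c$ that equals $\mu_t$ outside a set of $(X_t,W_t)$-probability $\varepsilon$. If the two recursions are within total variation $d$ at one time, coupling their Poisson processes puts them within $(1+2\lambda\bar p)d+\varepsilon$ at the next. The weights are at most $c^{-T}$, so $\mathcal V_\lambda(\mu')\to\mathcal V_\lambda(\mu)$ as $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 2

Fix a sequence of procedures.

#### Step 1: Extra data and notation

We may give the estimator extra data, since it can ignore them. First complete the data to $n$ full episodes. Fix $\alpha_0\ge0$ and define
$$c_{-1}=1,\qquad c_t=(1+\alpha_t)c_{t-1},\qquad 1+\alpha_t=e^{\lambda\bar p(c_{t-1}-1)}\ \ (t\ge1).$$
Every $\alpha_t$ tends to zero with $\alpha_0$, and we take them all at most one.

Then *pad* the data for $t=0,\dots,T-1$ in turn. Every arrival at time $t$ that came from a padding transition is advanced with an arbitrary action. In addition, every arrival at time $t$ independently triggers, with probability $\alpha_t$, one more transition from its state under a uniformly random action.

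Number the $O(n)$ transitions, including starts, in the order generated. From now on states carry their time label. Transition $j$ has a *query* $z_j=(s_j,a_j)$ and an *outcome* $y_j$. At every moment, each non-dummy state has at most twice as many departures as arrivals. With $P,v,\nu$ referring to $M_n$, put
$$\delta(z,y)\doteq v(y)-Pv(z),\qquad k_j(s)\doteq\mathbf 1\{y_j=s\}-P(s|z_j).$$
A subscript $j$ on a function denotes evaluation at $(z_j,y_j)$.

We write $\tilde O$ for a bound that holds up to powers of $\log n$, outside an event whose probability decays faster than every power of $n$. For polynomially bounded variables, such a bound also holds in $L^2$ and survives conditional expectation.

A *pattern* $H$ of time $t$ is a finite rooted tree whose nodes at depth $d$ have time $t-d\ge-1$. Each node $e$ carries a continuous function $f_e(x,a)$, which is a constant at time $-1$. We set $f_e(z)=f_e(x_s,a)$ if $z=(s,a)$ has the time of $e$, and $f_e(z)=0$ otherwise. Write $e^+$ for the parent of $e$, $H$ also for the root, and $|H|$ for the number of non-root nodes. Define
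$$\psi_H(z)\doteq f_H(z)\sum_{(j_e)\text{ distinct}}\ \prod_{e\ne H}f_e(z_{j_e})\,k_{j_e}(s_{j_{e^+}}),\tag{6}$$
where $s_{j_H}$ means the state of $z$. If every node has at most one child, let
$$\Gamma_H\doteq\mathbb E_\pi\Big[\nu_t(X_t,A_t)\prod_ef_e(X_{t(e)},A_{t(e)})\Big]$$
in the offline model. Otherwise let $\Gamma_H\doteq0$.

#### Step 2: Sums over adaptively collected transitions

Let the data come from any kernel $P'$ in $\mathcal M_n$. Put
$$\kappa(j,j')\doteq\mathbf 1\big\{\{s_j,y_j\}\text{ and }\{s_{j'},y_{j'}\}\text{ share a non-dummy state}\big\}+1/n.$$
Consider a deterministic function $F$ of a fixed number of transitions. It is *local* if $|F|$ is at most a power of $\log n$ times the sum, over spanning trees on its arguments, of the product of $\kappa$ along the tree. It is *centered* in an argument if its $P'$-mean over that outcome is zero when everything else is fixed.

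**Lemma 2.**

(a) *If $F$ is local and one transition is fixed, the sum of $|F|$ over the others is $\tilde O(1)$.*

(b) *If $F$ is local and centered in every argument, its sum over distinct transitions is $\tilde O(\sqrt n)$.*

(c) *For each node $e$ of $H$, let $g_e(z,y)$ be deterministic, bounded by a power of $\log n$, and zero outside the time of $e$. If $g_H$ is centered, then*
$$\sum_{(j_e)\text{ distinct}}\ \prod_eg_e(z_{j_e},y_{j_e})\prod_{e\ne H}k_{j_e}(s_{j_{e^+}})=\tilde O(\sqrt n).$$

*Proof.* Each transition lands on a given state with conditional probability $O(1/n)$. Outside a negligible event, no state therefore has more than $\log n$ arrivals, and $\sum_{j'}\kappa(j,j')=O(\log n)$. Summing from the leaves of each spanning tree proves (a).

For (b), sum over the tuples whose indices are at most $j$. This is a martingale in $j$, because each new tuple contains the new outcome exactly once. Stop it when some state exceeds $\log n$ arrivals. Its increments are then polylogarithmic by (a), and Azuma's inequality applies.

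For (c), split each non-root factor $g_ek_{j_e}(s)$ into its mean over $y_{j_e}$ and a centered remainder. The mean is $\tilde O(1/n)$ and depends only on $(z_{j_e},s)$. Expand the product. In each term, cut the pattern at the mean factors. Suppose that $r$ cuts border the component of the root, and fix the transitions outside that component.

The inner sum, over the root component, is $n^{-r}$ times a sum covered by (b). It depends on the outside through $r$ queries. These have polynomially many possible values, so a union bound makes the estimate $\tilde O(n^{1/2-r})$ uniform. Requiring the inner transitions to avoid the outside ones changes the inner sum by $\tilde O(n^{-r})$, by (a). The outside consists of $r$ subtrees, with total absolute sum $\tilde O(n^r)$. Multiplying proves (c). ∎

#### Step 3: The prior

Fix a finite family $\mathcal H$ of patterns, regarded as node-disjoint. Put $D=1+\max_H|H|$ and $\eta=n^{-1/(8D)}$. Draw $\theta\in\mathbb R^{\mathcal H}$ from a smooth, compactly supported density $\varphi$ with finite Fisher information. For every non-root node $e$ and every state $s$ of time $t(e)+1$, independently draw a standard normal $\zeta^e(s)$ conditioned on $|\zeta^e(s)|\le\log n$.

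Let $G_e(z)\doteq f_e(z)\prod_{e'\text{ child of }e}\zeta^{e'}(s)$. Define the *blocks*
$$B_e(z,y)\doteq G_e(z)\big(\zeta^e(y)-P\zeta^e(z)\big)\quad(e\text{ non-root}),\qquad B_H(z,y)\doteq G_H(z)\,\delta(z,y).$$
The random MDP has the nominal rewards and the kernel
$$P'=P\,(1+\Delta),\qquad\Delta\doteq\eta\sum_{e\text{ non-root}}B_e+n^{-1/2}\sum_{H}\theta_H\,\eta^{-|H|}B_H.$$
Every block has $P$-mean zero. The root coefficients are $O(n^{-3/8})=O(\eta^D)$, so $|\Delta|$ is at most $\eta$ times a power of $\log n$. The MDP therefore lies in $\mathcal M_n$ for large $n$.

Hoeffding's inequality gives $\sum_yP(y|z)\delta(z,y)\zeta^e(y)=\tilde O(n^{-1/2})$. Hence, uniformly in $z$,
$$\bar\delta(z)\doteq\sum_yP'(y|z)\delta(z,y)=n^{-1/2}\nu(z)\sum_H\theta_H\,\eta^{-|H|}G_H(z)+\tilde O(\eta n^{-1/2}).\tag{7}$$

The likelihood ratio of the data $\mathcal D$ against $M_n$ is $\mathcal L=\prod_j(1+\Delta_j)$, whatever the collection rule. Let $\ell(\theta)\doteq\mathbb E_\zeta\mathcal L$, and define the statistics
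$$\mathsf S_H\doteq n^{-1/2}\sum_j\psi_H(z_j)\,\delta_j,\qquad\mathsf I_{HH'}\doteq\frac1n\sum_j\nu(z_j)\psi_H(z_j)\psi_{H'}(z_j).$$

**Lemma 3.** *Under the joint law of the prior and the data, $\nabla\log\ell(\theta)=\mathsf S-\mathsf I\theta+\mathsf R$ with $\|\mathsf R\|_{L^2}\to0$.*

*Proof.* We have
$$\partial_H\ell=n^{-1/2}\eta^{-|H|}\sum_j\mathbb E_\zeta\Big[B_H(z_j,y_j)\prod_{i\ne j}(1+\Delta_i)\Big].\tag{8}$$
A block at transition $j$ is a bounded factor times a product of *legs* $\langle\mathbf u,\zeta^e\rangle$. Here $\mathbf u$ is either $k_j$ or the indicator of $s_j$. Gaussian integration by parts replaces a leg by a derivative, in direction $\mathbf u$, of the remaining factors.

The truncation of $\zeta$ adds boundary terms. These are at most $n^{O(1)}e^{-(\log n)^2/2}$ times averages of likelihood ratios with one coordinate set to $\pm\log n$. Likelihood ratios have mean one under $M_n$. After division by $\ell$, the boundary terms thus have $L^1$ norm below every power of $n$, and we omit them.

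Choose an unpaired leg by a fixed rule and integrate by parts. The derivative acts in one of two ways.

- It hits another unpaired leg $\langle\mathbf u',\zeta^e\rangle$. The two legs are *paired*, that is, replaced by $\langle\mathbf u,\mathbf u'\rangle$.
- It hits an unused factor $1+\Delta_i$. This adds a block at transition $i$, with its coefficient, and pairs one leg of that block with the chosen leg.

Repeat until all legs are paired or $|H|+1$ blocks have been added. This produces a bounded number of terms. Each is the prefactor in (8), times the added coefficients, times $\mathbb E_\zeta[Y\mathcal L]$. Here $Y$ is a sum over distinct transitions, and its summand has a denominator $1+\Delta_i$ for each transition used.

The summand is local, since each pairing is $O(\kappa)$ and each added block is paired with an earlier one. Its numerator depends on each outcome $y_i$ linearly through exactly one of $k_i$ and $\delta_i$. Both have $P$-mean zero, and the denominator turns $P'$ into $P$. So the summand is centered in every argument, and $Y=\tilde O(\sqrt n)$ by Lemma 2(b).

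If a term has $|H|+1$ added blocks, or an added root block, its added coefficients multiply to $O(\eta^{|H|+1})$. It contributes $\tilde O(\eta)$ to $\partial_H\log\ell$.

In any other term, all legs are paired. The field $\zeta^e$ occurs once in $B_e$, once in $B_{e^+}$, and nowhere else. Hence the numbers of $e$-blocks and $e^+$-blocks have equal parity. The root $H$ occurs once, so every node of $H$ occurs. At most $|H|$ blocks were added, so each node occurs exactly once and every step of the expansion is forced. Therefore
$$\partial_H\log\ell=n^{-1/2}\,\mathbb E[Y_H|\mathcal D,\theta]+\tilde O(\eta),$$
where $Y_H$ is the sum in Lemma 2(c) with $g_H=f_H\delta/(1+\Delta)$ and $g_e=f_e/(1+\Delta)$.

Remove the non-root denominators one at a time. Then replace $\delta/(1+\Delta)$ by $\delta-\bar\delta$, which is also centered. Each change alters one $g_e$ by $\tilde O(\eta)$, so Lemma 2(c) gives
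$$Y_H=\sum_j\psi_H(z_j)\big(\delta_j-\bar\delta(z_j)\big)+\tilde O(\eta\sqrt n).$$

Finally, apply the same expansion to $\mathbb E_\zeta[G_{H'}(z_j)\mathcal L]$, now bounding the sums by Lemma 2(a). The surviving term is $\eta^{|H'|}$ times (6) with denominators $1+\Delta$. Thus, uniformly in $j$,
$$\mathbb E\big[\eta^{-|H'|}G_{H'}(z_j)\mid\mathcal D,\theta\big]=\psi_{H'}(z_j)+\tilde O(\eta).$$
Combining the last three displays with (7) and $\psi_H(z_j)=\tilde O(1)$ gives $\mathsf R=\tilde O(\eta)$. Since $\mathsf R$ is polynomially bounded, the lemma follows. ∎

**Lemma 4.** *The value $J'$ of the random MDP satisfies $\sqrt n\,(J'-J_{M_n})-\theta\cdot\Gamma\to0$ in $L^2$.*

*Proof.* Let $Z_t=(S_t,A_t)$. Telescoping the nominal values gives $J'-J_{M_n}=\sum_{t\ge-1}\mathbb E_{\pi,P'}[\bar\delta(Z_t)]$. By (7), it suffices to show, for $H$ of time $t$, that
$$\mathbb E_{\pi,P}\Big[\nu(Z_t)G_H(Z_t)\prod_{k<t}\big(1+\Delta(Z_k,S_{k+1})\big)\Big]=\eta^{|H|}\big(\Gamma_H+o_{L^2}(1)\big).$$
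Deleting the root blocks and the terms $P\zeta^e$ from $\Delta$ changes the left side by $\tilde O(n^{-3/8})$. Changing one coordinate of $\zeta$ changes what remains by $\tilde O(1/n)$, because each state is visited with probability $O(1/n)$. By McDiarmid's inequality, it is within $\tilde O(n^{-1/2})$ of its mean. Both errors are $o(\eta^{|H|})$.

To compute the mean, expand the product. Along a trajectory each field is evaluated at a single state, and each time supplies at most one block. Odd moments of $\zeta$ vanish. By the parity argument above, a nonzero term must consist of exactly the non-root nodes of $H$. This is possible only if each node has at most one child. The term then equals $\eta^{|H|}(\Gamma_H+o(1))$. ∎

#### Step 4: A van Trees inequality with a data-dependent direction

Fix $\varrho<\infty$ and define
$$\Phi(\mathsf I)\doteq\max_{|g|\le\varrho}\big(2g\cdot\Gamma-g^\top\mathsf Ig\big).$$
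On positive semidefinite matrices, $\Phi$ is continuous, bounded, and nonnegative. Let $g=g(\mathcal D)$ be a measurable maximizer. Then $a\doteq\mathbb E[g^\top\mathsf Ig]\le2\varrho|\Gamma|$. Put
$$\Sigma\doteq g\cdot\nabla\log(\varphi\ell),\qquad\iota\doteq\varrho\big(\|\nabla\log\varphi\|_{L^2}+\|\mathsf R\|_{L^2}\big).$$
Integration by parts in $\theta$ at fixed data gives $\mathbb E[h\Sigma]=-\mathbb E[g\cdot\nabla_\theta h]$ for square-integrable $h$ affine in $\theta$.

Taking $h=g\cdot(\mathsf S-\mathsf I\theta)$ and using Lemma 3 gives $\mathbb E\Sigma^2\le a+\iota\|\Sigma\|_{L^2}$. Hence $\|\Sigma\|_{L^2}\le\sqrt a+\iota$. Taking $h=\sqrt n(\hat J-J_{M_n})-\theta\cdot\Gamma$ gives $\mathbb E[h\Sigma]=\mathbb E[g\cdot\Gamma]$. For this $h$,
$$\mathbb Eh^2\ge2\mathbb E[h\Sigma]-\mathbb E\Sigma^2\ge\mathbb E\,\Phi(\mathsf I)-2\iota\sqrt{2\varrho|\Gamma|}-\iota^2.\tag{9}$$

#### Step 5: Limits of adaptive designs

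Let $\Omega_{-1}=\{*\}$. For $t\ge0$, a *state tree* is $\tau=(x,\xi)$, where $\xi$ is a finite multiset from $\Omega_{t-1}$ with $\#\xi$ elements. A *query tree* is $\omega=(\tau,a)$, and these form $\Omega_t$. Write $|\omega|=|\tau|$ for the number of nodes. In the natural topology, the trees of each size form a compact open set.

The tree of an observed state consists of its feature and the query trees of all transitions into it. Let $\sigma_t^n$ give mass $1/K$ to the tree of each state at time $t$. Let $\beta_t^n$ give mass $1/n$ to the query tree of each transition at time $t$.

A *limit design* is a sequence $\beta$ such that $\beta_{-1}$ is the unit mass at $*$ and the following hold for $t\ge0$.

(i) Define $\sigma_t$ by drawing $x\sim m$ and then a Poisson process $\xi$ with intensity $\lambda p_{t-1}(x|\omega)\beta_{t-1}(d\omega)$. Here $p_{t-1}(x|\omega)$ uses the feature and action at the root of $\omega$.

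(ii) With this $\sigma_t$,
$$\sum_a\beta_t(d\tau,a)=\frac{1+\alpha_t}{\lambda}\,\#\xi\,\sigma_t(d\tau),\qquad\beta_t(d\tau,a)\ge\frac{\alpha_t}{\lambda|\mathcal A|}\,\#\xi\,\sigma_t(d\tau).$$

Let $\mathcal B$ be the set of limit designs. For $c>0$,
$$\int e^{c|\tau|}d\sigma_t\le\exp\Big(c+\lambda\bar p\int e^{c|\omega|}d\beta_{t-1}\Big),\qquad\int e^{c|\omega|}d\beta_t\le\frac2\lambda\int e^{(c+1)|\tau|}d\sigma_t.\tag{10}$$
So every exponential moment is bounded on $\mathcal B$. A Poisson law is weakly continuous in its intensity, so $\mathcal B$ is also closed. Hence $\mathcal B$ is weakly compact.

If the root of $H$ has subpatterns $H_1,\dots,H_k$, define recursively
$$\Psi_H^\beta((x,\xi),a)\doteq f_H(x,a)\sum_{C\subseteq\{1,\dots,k\}}\ \sum_{\substack{(\omega_i)_{i\in C}\\\text{distinct points of }\xi}}\ \prod_{i\in C}\Psi^\beta_{H_i}(\omega_i)\prod_{i\notin C}\Big(-\lambda\int p_{t-1}(x|\omega)\Psi^\beta_{H_i}(\omega)\,d\beta_{t-1}\Big),$$
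with $\Psi_H^\beta=f_H$ at time $-1$. Put $\mathsf I^\beta_{HH'}\doteq\int\nu_t\Psi^\beta_H\Psi^\beta_{H'}\,d\beta_t$ if both patterns have time $t$, and zero otherwise. The functions $\Psi^\beta_H$ are continuous and polynomially bounded in $|\omega|$. By induction, they and $\mathsf I^\beta$ are continuous in $\beta$ under weak convergence with bounded exponential moments.

We use the Mecke equation (Last and Penrose, 2017, Chapter 4). For a Poisson process $\xi$ with finite intensity $\varkappa$, it states that
$$\mathbb E\sum_{\omega\in\xi}h(\omega,\xi)=\int\mathbb E\,h(\omega,\xi\cup\{\omega\})\,\varkappa(d\omega).$$
Iterating it shows that, under (i), $\Psi_H^\beta$ has mean zero for fixed $(x,a)$ whenever $k\ge1$.

**Lemma 5.** *Let $\mathcal P_t$ be the span of the $\Psi^\beta_H$ of time $t$, where $\beta$ is any sequence of finite measures with all moments. A signed measure $\varsigma$ on $\Omega_t$ that has all exponential moments and annihilates $\mathcal P_t$ is zero.*

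*Proof.* The definition of $\Psi_H^\beta$ is triangular in $k$. So $\mathcal P_t$ is spanned by the functions $f(x,a)\sum_{\text{distinct}}\prod_{i\le k}g_i(\omega_i)$, with $f$ continuous and $g_i\in\mathcal P_{t-1}$. By induction, $\mathcal P_t$ is an algebra that contains $1$ and $|\omega|$ and separates points.

For $g\in\mathcal P_t$, the entire function $u\mapsto\int g\,e^{iu|\omega|}d\varsigma$ has zero Taylor coefficients. Hence $\int_{|\omega|=N}g\,d\varsigma=0$ for each $N$. Apply the Stone–Weierstrass theorem on each of these compact sets. ∎

**Lemma 6.** *Every subsequence has a further subsequence along which $(\beta^n,\mathsf I)$ converges in law to $(\beta,\mathsf I^\beta)$ for a random $\beta\in\mathcal B$.*

*Proof. Tightness.* Given the MDP, sample in advance an independent list of outcomes for each query. The data are contained in those of a lockstep process that starts $n$ episodes and reads two outcomes per action for every arrival. In that process, the transitions at each time are conditionally independent, with probabilities $O(1/n)$.

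Its empirical measures therefore satisfy (10) in conditional expectation, with other constants. By induction, each exponential moment of $\sigma^n_t$ and $\beta_t^n$ is bounded in probability. Pass to a subsequence along which the measures and these moments converge jointly in law. Call the limit measures $\sigma,\beta$.

*Identification of $\psi_H$.* Define $\tilde\psi_H$ as in (6), but require only siblings to use distinct transitions. We claim that $\sum_z|\psi_H(z)-\tilde\psi_H(z)|=\tilde O(1)$.

A term in the difference assigns one transition to two non-siblings. Along the pattern path between them, split each $k_j$ into its indicator and its $O(1/n)$ part. If an $O(1/n)$ part is chosen, the variables stay connected without that link. By the counting in Lemma 2(a), these terms total $\tilde O(n)/n$.

If only indicators are chosen, the term uses a transition on a cycle of length at most $2T$ in the undirected graph of non-dummy states. A new transition closes such a cycle only by landing within distance $2T$ of its source. This has conditional probability $\tilde O(1/n)$. So $\tilde O(1)$ transitions lie on short cycles, and the same counting proves the claim.

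Now $\tilde\psi_H(z)=f_H(z)\sum_{\text{distinct}}\prod_i\tilde\psi_{H_i}(z_{j_i})k_{j_i}(s)$. Expand each $k_{j_i}$. Dropping distinctness for the factors $P(s|z_{j_i})$ costs $\tilde O(1/n)$. By (1) and induction,
$$\tilde\psi_H(z)=\Psi_H^{\beta^n}(\omega)+o_P(1)\,|\omega|^{|H|}$$
uniformly in $z$, where $\omega$ is the tree of $z$. Hence $\mathsf I$ converges in law to $\mathsf I^\beta$, jointly with the measures.

*The limit lies in $\mathcal B$.* Suppose that the root of $H$ has a child, and fix $a$. Insert the denominators $1+\Delta_{j_e}$ into $\sum_s\psi_H(s,a)$. This changes it by $\tilde O(\eta n)$ and makes it a sum covered by Lemma 2(b). Thus $K^{-1}\sum_s\psi_H(s,a)\to0$, and $\int\Psi_H^\beta(\tau,a)\,d\sigma_t=0$ almost surely.

This holds simultaneously for a countable dense set of node functions, and then for all of them. The feature marginal of $\sigma_t$ is $m$. The law in (i) has both properties too. Lemma 5, applied to the difference of the two laws times counting measure on $\mathcal A$, shows that they coincide.

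The padding coins at time $t$ are tossed after the trees of time $t$ are final. The conditional law of large numbers therefore gives (ii). ∎

#### Step 6: The value of a limit design

Fix $\beta\in\mathcal B$ and put $Q_t\doteq\beta_t/c_t$. By the Mecke equation, $Q_t$ is the probability law generated as follows. Draw a *tagged* tree $\omega\sim Q_{t-1}$ and then $x\sim p_{t-1}(\cdot|\omega)$. Let $\xi$ be $\omega$ together with the Poisson process in (i). Draw the action from a kernel $\mu_t(\cdot|\tau)\ge\alpha_t/(2|\mathcal A|)$.

Define $Q_t^\pi$ by the same steps, starting from $Q^\pi_{-1}=Q_{-1}$, but draw the tagged tree from $Q^\pi_{t-1}$ and the action from $\pi_t$.

**Lemma 7.** *With $\psi$ ranging over bounded Borel functions,*
$$\sup_{\mathcal H,\varrho}\Phi(\mathsf I^\beta)=\sum_{t\ge-1}\sup_\psi\Big(2\int\nu_t\psi\,dQ_t^\pi-\int\nu_t\psi^2\,d\beta_t\Big).\tag{11}$$
*If $\alpha_0>0$, this quantity is at least $c_{T-1}^{-2}V_\lambda$.*

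*Proof.* Average $\Psi^\beta_H$ over the Poisson points, keeping the tagged tree $\omega$ fixed. The tagged tree fills at most one of the $k$ positions, and any remaining positions give mean zero. The result is $f_H$ if $k=0$, $f_H\Psi^\beta_{H_1}(\omega)$ if $k=1$, and zero if $k\ge2$. Under $Q_t^\pi$ the tagged roots form a trajectory of $\pi$. Iterating gives $\Gamma_H=\int\nu_t\Psi^\beta_H\,dQ_t^\pi$.

Both $\beta_t$ and $Q^\pi_t$ have all exponential moments. By Lemma 5 and the Cauchy–Schwarz inequality, $\mathcal P_t$ is dense in $L^2(\beta_t+Q_t^\pi)$. This proves (11).

*Pooled weights are likelihood ratios.* Let $\alpha_0>0$. Define $U(*)=1$, let $W(\tau)$ be the average of $U$ over $\xi$, and set $U(\tau,a)=W(\tau)\pi_t(a|x)/\mu_t(a|\tau)$. These functions are bounded.

Suppose that $U=dQ^\pi_{t-1}/dQ_{t-1}$. By the Mecke equation, the laws of $\tau$ under $Q_t$ and $Q_t^\pi$ have $\sigma_t$-densities
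$$\frac{\#\xi}{\lambda c_{t-1}}\qquad\text{and}\qquad\frac{\sum_{\omega\in\xi}U(\omega)}{\lambda c_{t-1}}.$$
Their ratio is $W$, so $U=dQ_t^\pi/dQ_t$. Taking $\psi=U/c_t$ shows that (11) is at least $\sum_tc_t^{-1}\mathbb E_{Q_t}[\nu_tU^2]$.

*One number suffices.* Define $\tilde U(*)=1$, let $\tilde W$ be the average of $\tilde U$ over $\xi$, and set
$$\tilde\mu_t(a|x,w)\doteq Q_t(A=a\mid X=x,\tilde W=w),\qquad\tilde U\doteq\tilde W\,\frac{\pi_t(A|X)}{\tilde\mu_t(A|X,\tilde W)},$$
where $(X,A)$ is the root. A version of $\tilde\mu$ lies in $\Lambda$.

We claim that $\mathbb E_{Q_t}[U|X,A,\tilde U]=\tilde U$. Assume this at time $t-1$. Given $X$ and $\#\xi$, the elements of $\xi$ are independent draws from $Q_{t-1}$ reweighted by $p_{t-1}(X|\cdot)$. This reweighting depends only on their root features and actions, so each element satisfies $\mathbb E[U|\tilde U]=\tilde U$. Averaging gives $\mathbb E[W|X,\tilde W]=\tilde W$. Consequently,
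$$\mathbb E[U\mathbf 1\{A=a\}\mid X,\tilde W]=\pi_t(a|X)\,\tilde W.$$
Dividing by $\tilde\mu_t$ proves the claim. Jensen's inequality now gives $\mathbb E_{Q_t}[\nu_tU^2]\ge\mathbb E_{Q_t}[\nu_t\tilde U^2]$.

*Removing the padding.* Let $\tilde Q_t$ be the law of $(X,A,\tilde U)$ under $Q_t$. Let $Q_t^\circ$ be the law of $(X_t,A_t,U_t)$ in recursion (2) under $\tilde\mu$. We show that $c_t\tilde Q_t\ge Q_t^\circ$ as measures.

Assume this at time $t-1$. The padded companions are then those of (2) together with an independent Poisson process of mass at most $\lambda\bar p(c_{t-1}-1)$. That process is empty with probability at least $1/(1+\alpha_t)$. Applying the hypothesis to the tagged episode as well gives $c_{t-1}\tilde Q_t\ge Q_t^\circ/(1+\alpha_t)$, as required.

Hence (11) is at least $c_{T-1}^{-2}\mathcal V_\lambda(\tilde\mu)\ge c_{T-1}^{-2}V_\lambda$. ∎

#### Step 7: Conclusion

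Fix $\alpha_0>0$ and $\varepsilon>0$. The sets $\{\beta:\Phi(\mathsf I^\beta)>c_{T-1}^{-2}V_\lambda-\varepsilon\}$ are open in $\mathcal B$ and increase with $(\mathcal H,\varrho)$. By Lemma 7 they cover $\mathcal B$. By compactness, one of them is all of $\mathcal B$. Fix that pair $(\mathcal H,\varrho)$.

For every $\varphi$, Lemma 6 now gives $\liminf_n\mathbb E\,\Phi(\mathsf I)\ge c_{T-1}^{-2}V_\lambda-\varepsilon$. Dilate $\varphi$ until the terms involving $\iota$ in (9) are below $\varepsilon$ for large $n$. The maximal risk is at least the Bayes risk, so (9) and Lemma 4 give
$$\liminf_n\sup_{M\in\mathcal M_n}n\,\mathbb E_M\big[(\hat J-J_M)^2\big]\ge c_{T-1}^{-2}V_\lambda-2\varepsilon.$$
Let $\varepsilon\to0$ and $\alpha_0\to0$. The sequence of procedures was arbitrary. ∎

### A.4 Proof of Theorem 4

Put $\phi_*=\phi(\lambda\bar p)$. Since $\phi$ is decreasing, (4) and Jensen's inequality give
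$$\phi_*\,\mathbb E[U_t^2(u_t-\nu_t)]\le\mathbb E[W_{t+1}^2h_{t+1}]\le\mathbb E[U_t^2(u_t-\nu_t)].\tag{12}$$
For every $\mu\in\Lambda$, the Cauchy–Schwarz inequality gives $\mathbb E[U_t^2u_t]\ge\mathbb E[W_t^2h_t]$. We also have $u_{T-2}=\nu_{T-2}$. Backward induction from $T-2$ with the left side of (12) yields
$$\sum_{k\ge t}\mathbb E[U_k^2\nu_k]\ge\phi_*^{T-2-t}\,\mathbb E[W_t^2h_t].$$
Taking $t=0$ proves the lower bound.

For the upper bound, mix $\mu^*$ with the uniform policy in proportions $1-\varepsilon$ and $\varepsilon$. Then $\mathbb E[U_t^2u_t]\le\mathbb E[W_t^2h_t]/(1-\varepsilon)$. The right side of (12) gives $V_\lambda\le(1-\varepsilon)^{-T}V_0$. Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 5

Given $\mu\in\Lambda$, the Markov policy $\bar\mu_t(a|x)=\Pr(A_t=a|X_t=x)$ has the same feature-action marginals. Moreover, $\mathbb E[U_t|X_t,A_t]=d_t^\pi\pi_t/(d_t\bar\mu_t)$. Jensen's inequality gives $\mathcal V_\lambda(\mu)\ge V_\infty$.

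For a fixed Markov policy, $d_t$ does not depend on $\lambda$, and $\phi(\lambda d_t(X_t))\to0$ almost surely. By (4) and bounded convergence, $\mathcal V_\lambda(\mu)$ tends to the objective defining $V_\infty$. Taking the infimum completes the proof. ∎

### A.6 Proof of Theorem 6

Let $m$ be uniform on $\{0,1\}$, let $L=T-2$, and let $\varepsilon\in(0,1/3)$. Episodes start at feature $1$, and $\pi$ always plays $a_0$. Feature $0$ is absorbing.

At feature $1$ and times $t<L$, action $a_1$ keeps the feature, while $a_0$ keeps it with probability $\varepsilon$. At time $L$, feature $1$ pays $-1$ and moves to a uniformly random feature. At time $T-1$, feature $x$ pays $2x$. All other rewards are zero. Then $\nu_L(1,\cdot)=1$ is the only nonzero variance, and $V_0=\varepsilon^L$.

*Interacting episodes.* At time $0$, play $a_0$ with probability $1/(L+1)$. At later times, play it with probability $1-\varepsilon$ if $W_t>0$, and with probability $\varepsilon$ otherwise.

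An episode brings positive weight to feature $1$ only by playing $a_0$. Hence $\Pr(X_t=1,W_t>0)\le(1+2\lambda)\varepsilon$ for $1\le t\le L$. For these $t$, it follows that $\Pr(X_t=1)\to L/(L+1)$ as $\varepsilon\to0$.

Integrated over feature $1$, the last term of (4) is $O(\varepsilon^{2t+2})$. Iterating (4) gives
$$\lim_{\varepsilon\to0}\frac{\mathcal V_\lambda(\mu)}{\varepsilon^L}=(L+1)\,\phi\Big(\frac{2\lambda L}{L+1}\Big)^L\le e\,(L+1)\,\phi(2\lambda)^L.$$
The inequality holds because $u\phi(u)$ is increasing and $(1+1/L)^L\le e$. Fixing a small $\varepsilon$ and applying Theorem 3 proves the first bound.

*Independent episodes.* Use Steps 1–6 with $\alpha_0=0$. A *chain* is a sequence of observed transitions that begins at time $0$, each starting where the previous one ended, and all playing $a_0$ at feature $1$. Its transitions may belong to different episodes. Let $N_t$ count the chains whose last transition is at time $t$.

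Condition on the MDP drawn from the prior. Let $\chi_t$ be the expected fraction of episodes that play $a_0$ at feature $1$ at time $t$. Before time $L$, each such play leaves feature $1$ with probability $1-\varepsilon+o(1)$. Thus $\sum_{t\le L}\chi_t\le3$ for large $n$.

Now condition also on the history through the actions at time $t<L$. The last episode of a chain extends that chain with probability at most $\varepsilon+o(1)$. It lands on each state of feature $1$ with probability $(2\lambda\varepsilon+o(1))/n$, independently of the next states and actions of the other episodes. The conditional expected number of episodes that next play $a_0$ at feature $1$ is a sum of $n$ independent bounded variables. It therefore equals $n\chi_{t+1}+\tilde O(\sqrt n)$. Hence
$$\mathbb EN_{t+1}\le\varepsilon\big(1+2\lambda\chi_{t+1}+o(1)\big)\,\mathbb EN_t+o(1),\qquad\mathbb EN_L/n\le e^{6\lambda}\varepsilon^L+o(1).$$

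Let $E\subset\Omega_L$ be the set of trees whose root ends a chain. It is open and closed, and $\beta_L^n(E)\le N_L/n$. By Fatou's lemma and Markov's inequality, every limit in Lemma 6 lies with probability at least $1/2$ in the compact set
$$\mathcal B'\doteq\{\beta\in\mathcal B:\beta_L(E)\le2e^{6\lambda}\varepsilon^L\}.$$
We have $Q_L^\pi(E)=\varepsilon^L$. Taking $\psi=\frac12e^{-6\lambda}\mathbf 1_E$ shows that (11) is at least $\frac12e^{-6\lambda}\varepsilon^L$ on $\mathcal B'$. Since $\Phi\ge0$ everywhere, the argument of Step 7 applied to $\mathcal B'$ gives $\liminf_n\mathcal R_n^{\rm ind}\ge\frac14e^{-6\lambda}\varepsilon^L$. ∎
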